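# On separate penalty parameters in the exponential multiplier method: counterexamples and sharp conditions

Claude

*Autonomous unpublished manuscript*

The exponential multiplier method is known to converge on convex programs when all constraints share one penalty parameter that is bounded away from zero. We study how far this sharing can be relaxed. Suppose the parameters are drawn independently from a nondegenerate distribution on a compact subinterval of $(0,\infty)$, however narrow. For any confidence level below one, we give a linear program in three variables on which, with at least that probability, the multipliers converge to a nonoptimal point and the averaged primal iterates remain infeasible. Two periodic sequences with a nonconstant ratio can cause the same failure. If the ratios of the parameters tend to one, the dual values do converge to the optimum. However, we construct a convex program on which the multipliers have no limit although every parameter tends to one. Finally, for problems with a Slater point and bounded constraint functions, we characterize the prescribed parameter sequences that always yield the optimal value.

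*Key words:* Convex programming, linear programming, exponential multiplier method, entropy, variable Bregman distance, counterexample.

## 1. Introduction

Given closed proper convex functions $f,g_1,\dots,g_m$ on $\mathbb R^n$, we are concerned with the problem

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } g_j(x)\le 0,\quad j=1,\dots,m.$$

We work throughout under the hypotheses of Tseng and Bertsekas [16].

**Assumption A.** (a) The solutions of (P) form a nonempty bounded set.

(b) For each $j$, $\operatorname{dom}f\subset\operatorname{dom}g_j$ and $\operatorname{ri}\operatorname{dom}f\subset\operatorname{ri}\operatorname{dom}g_j$.

(c) Some feasible point in $\operatorname{ri}\operatorname{dom}f$ satisfies every non-affine constraint strictly.

A point of $\operatorname{dom}f$ that satisfies all constraints strictly is called a Slater point. Each of our examples has one.

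The exponential multiplier method of Kort and Bertsekas [11] starts from a positive vector $\mu^0$ and computes

$$x^k\in\arg\min_x\Big\{f(x)+\sum_{j=1}^m\frac{\mu_j^k}{c_j^k}\big(e^{c_j^kg_j(x)}-1\big)\Big\},\tag{1.1}$$

$$\mu_j^{k+1}=\mu_j^k\,e^{c_j^kg_j(x^k)},\qquad j=1,\dots,m.\tag{1.2}$$

We always require the penalty parameters to satisfy $c_j^k\ge\bar\omega$ for some $\bar\omega>0$. The method allows one parameter per constraint, but the convergence theorem in [16, Proposition 3.1] assumes that

$$c_1^k=\dots=c_m^k=\omega^k\qquad\forall k.\tag{1.3}$$

It states that $\{\mu^k\}$ converges to a dual solution, and that the averages

$$y^k=\frac{\sum_{l\le k}\omega^lx^l}{\sum_{l\le k}\omega^l}\tag{1.4}$$

are bounded and have only optimal cluster points. As observed in [16], constant ratios between the parameters can be absorbed by scaling the constraints once.

We ask whether the ratios may change during the computation. For the quadratic Augmented Lagrangian method, such changes cannot produce a wrong limit. There the numbers $(\mu_j^{k+1}-\mu_j^k)/c_j^k$ tend to zero and form a supergradient of the dual function, so every cluster point of $\{\mu^k\}$ is optimal. We show that the exponential method behaves quite differently.

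Our first result is that (1.3) cannot be relaxed to $c_j^k\in[1,1+\delta]$ for any $\delta>0$, even for linear programs (Section 3). The multipliers can converge geometrically to a nonoptimal point, while every convex combination of $x^1,x^2,\dots$ violates a constraint by at least $1/2$. This happens for any two periodic parameter sequences whose ratio is not constant. It also happens, with high probability, when all the $c_j^k$ are independent and share a nondegenerate distribution on $[1,1+\delta]$. The linear program depends on the sequences, or on the distribution and the confidence level. It can be chosen to work for any given compact set of positive starting multipliers.

Our second result identifies the parameters for which the dual values reach the optimum (Section 4). Under Assumption A alone, it suffices that all ratios $c_i^k/c_j^k$ tend to one. For prescribed sequences, and problems with a Slater point and constraint functions bounded on $\operatorname{dom} f$, we give a necessary and sufficient condition. One consequence is a sharp threshold: the parameters may rise freely and fall as fast as $k^{-1}$, but not as fast as $k^{-\gamma}$ with $\gamma>1$.

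Our third result is that $\{\mu^k\}$ can fail to converge even when $c_j^k\to1$ for every $j$ (Section 5). The changes $|c_j^{k+1}-c_j^k|$ can be held below any prescribed nonsummable sequence, whereas a summable bound guarantees convergence.

We now relate these results to earlier work. Censor and Zenios [6] and Chen and Teboulle [7] analyze the dual iteration with a fixed Bregman distance and a scalar stepsize. The recent framework of Chen, Fan and So [8] is also of this kind. Chen, Li and So [9] show that Bregman methods can linger for arbitrarily long finite times near nonoptimal boundary points. In our examples the delay is permanent.

Separate parameters have mostly been studied for rules modeled on the second rule of [16], $c_j^k=c/\mu_j^k$; see [2, 3]. The closest work we know is that of Silva, Eckstein and Humes [14]. They prove subsequential convergence with independently adjusted parameters, subject to a lower bound involving the curvature of the proximal term. Since the curvature of the entropy blows up at zero, bounded parameters are not covered.

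A different approach lets the distance vary subject to $D_{k+1}\le(1+\delta_k)D_k$ with $\sum\delta_k<\infty$; see Combettes and Vũ [10], Nguyen [12], and Bùi and Combettes [5]. We borrow their argument in Proposition 4.1(b) and Proposition 4.3(a), and our examples show where it stops.

Two earlier ideas underlie the constructions. Reddi, Kale and Kumar [13] showed, in online and stochastic optimization, that stepsizes correlated with the gradient can reverse its average effect. Here the problem is fixed, every subproblem is solved exactly, and the method creates the correlation itself. Building a convex function around a prescribed trajectory is a technique developed by Bolte and Pauwels [4]. Their nonconvergent Bregman examples use specially designed kernels, while ours uses the entropy.

We write $g^k$ for the vector with components $g_j^k=g_j(x^k)$, and $f^*$ for the optimal value of (P). Transposition is denoted by $\mathrm T$.

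## 2. The dual iteration

For $\mu\ge0$, let $d(\mu)=\inf_{x\in\operatorname{dom}f}\{f(x)+\sum_j\mu_jg_j(x)\}$. We use the following facts from [16, Sections 1 and 2], which hold for arbitrary positive $c_j^k$. The minimum in (1.1) is attained. The function $d$ is upper semicontinuous and concave, and it attains its maximum, which is $f^*$. Finally,

$$d(\mu^{k+1})=f(x^k)+(\mu^{k+1})^{\mathrm T}g^k.\tag{2.1}$$

Let $q(s,t)=s\ln(s/t)-s+t\ge0$ for $s\ge0$, $t>0$. The next lemma is standard; compare [7, 16].

**Lemma 2.1.** (a) *For $k\ge1$,*

$$\sum_j\frac1{c_j^k}\Big(\sqrt{\mu_j^{k+1}}-\sqrt{\mu_j^k}\Big)^2\le d(\mu^{k+1})-d(\mu^k).$$

*In particular, $d(\mu^k)$ is nondecreasing and has a limit $d^\infty\le f^*$.*

(b) *Let $\mu^*$ be a dual solution and $h_j^k=g_j^k(\mu_j^*-\mu_j^{k+1})$. Then*

$$\sum_jh_j^k\ge f^*-d^\infty,\qquad c_j^kh_j^k\le q(\mu_j^*,\mu_j^k)-q(\mu_j^*,\mu_j^{k+1}).$$

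**Proof.** By (2.1), $d(\mu)\le d(\mu^{k+1})+(\mu-\mu^{k+1})^{\mathrm T}g^k$ for all $\mu\ge0$. For (a), take $\mu=\mu^k$ and use (1.2) with $(t-s)\ln(t/s)\ge(\sqrt t-\sqrt s)^2$. For (b), take $\mu=\mu^*$ and use the identity $(z-t)\ln(t/s)=q(z,s)-q(z,t)-q(t,s)$. $\square$

In Sections 4 and 5 we design the multipliers first and the problem afterwards. Given a nonempty bounded set $S\subset\mathbb R\times\mathbb R^m$ and $R>0$, let $X$ be the closed convex hull of $S\cup\{(R,-1,\dots,-1)\}$. Consider

$$\text{minimize } x_0\ \text{ over } (x_0,\dots,x_m)\in X\quad\text{subject to } x_j\le0,\ \ j=1,\dots,m,\tag{2.2}$$

where $X$ is the domain of the cost. This problem has a Slater point and satisfies Assumption A. Its dual function is

$$d(\mu)=\min\{d_S(\mu),\,R-\|\mu\|_1\},\qquad d_S(\mu)=\inf_{(t,g)\in S}\{t+\mu^{\mathrm T}g\}.$$

**Lemma 2.2.** *Let $\{\mu^k\}$ be a bounded sequence of positive vectors, and let $(f^k,g^k)\in S$ satisfy*

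$$\mu_j^{k+1}=\mu_j^ke^{c_j^kg_j^k},\qquad f^k+(\mu^{k+1})^{\mathrm T}g^k=d_S(\mu^{k+1}).$$

*For all large $R$, the method applied to (2.2) from $\mu^0$ generates exactly $\{\mu^k\}$ and $x^k=(f^k,g^k)$.*

**Proof.** Take $R\ge\sup_k\{d_S(\mu^k)+\|\mu^k\|_1\}$. The gradient of the smooth convex objective in (1.1) at $(f^k,g^k)$ is $(1,\mu^{k+1})$. That point minimizes the corresponding linear function over $X$, so it solves (1.1). The solution is unique, because the objective is $x_0$ plus a strictly convex function of the other variables. $\square$

## 3. Failure on linear programs

In this section $0<a<b$ and $c_j^k\in[a,b]$. Let $L=2b/a$, and let $M\ge1$, $\theta\in(-1,1)$ and $\varepsilon>0$ be constants to be chosen. Let $X$ be either the plane $\{w=u\}$ or the half-space $\{w\ge u\}$ in the variables $x=(u,w,v)$. We minimize $\varepsilon v$ over $X$ subject to $g_j\le0$, where

$$\begin{gathered}g_1=u-1,\qquad g_2=-u-1,\qquad g_5=-v,\\ g_3=1+M(w-\theta)-Lv,\qquad g_4=1-2M(w-\theta)-Lv.\end{gathered}\tag{3.1}$$

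Both versions are linear programs of the form treated in [16, Section 4]. When $X$ is the plane, (1.1) is a smooth unconstrained minimization in two variables.

Since $2g_3+g_4=3(1-Lv)$, the optimal value is $\varepsilon/L$. The solutions have $w=\theta$, $v=1/L$ and $|u|\le1$, so Assumption A holds.

We say that a run *jams* if $\mu^k\to(0,0,0,0,\varepsilon)$ at a geometric rate and $|v^k|\le1/(2L)$ for all $k\ge1$. The limit then has dual value $0<f^*$. Moreover, $\max\{g_3,g_4\}\ge1/2$ on the convex hull of $\{x^k\mid k\ge1\}$.

The mechanism is as follows. The first two constraints make $u^k$ track

$$\hat u^k=\frac{c_1^k-c_2^k}{c_1^k+c_2^k}.$$

The factor $M$ turns these fluctuations into large swings of $g_3$ and $g_4$. The swings can be correlated with the parameters so that both $\mu_3^k$ and $\mu_4^k$ decay, although $2g_3+g_4$ stays positive.

### 3.1. A criterion for jamming

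For $k\ge1$, the optimality conditions for $x^{k-1}$ provide a scalar $\pi^k$ with

$$\mu_2^k-\mu_1^k=\pi^k=M(\mu_3^k-2\mu_4^k),\qquad L(\mu_3^k+\mu_4^k)+\mu_5^k=\varepsilon.\tag{3.2}$$

When $X$ is the half-space, we also have

$$\pi^k\ge0,\qquad\pi^k(w^{k-1}-u^{k-1})=0.\tag{3.3}$$

The following lemma uses a sign-pattern argument, in the spirit of the bounds for scaled projections in [15].

**Lemma 3.1.** *There is a constant $G$, depending only on $M$, $L$ and $\theta$, such that $|g_j^k|\le G$ for all $j$ and all $k\ge1$.*

**Proof.** Consider the vectors $y\in\mathbb R^6$ for which $\sum_{j\le5}y_jg_j(x)+y_6(u-w)$ is constant on $\mathbb R^3$. Fix one representative of each sign pattern in $\{-,0,+\}^6$ that occurs among them. By (3.2), $(\mu^{k+1}-\mu^k,\pi^{k+1}-\pi^k)$ is such a vector. Let $y$ be its representative.

By (1.2), $g_j^k$ has the same sign as $y_j$. Also $y_6(u^k-w^k)\ge0$. This is clear for the plane, and for the half-space $y_6>0$ forces $w^k=u^k$ by (3.3). Hence $\sum_{j\le5}|y_j||g_j^k|\le\sum_{j\le5}y_jg_j(0)$, and $g_j^k=0$ whenever $y_j=0$. There are finitely many representatives, so the bound follows. $\square$

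Call an iteration $k\ge1$ *regular* if $|u^k-\hat u^k|\le1/M$ and $|v^k|\le1/(2L)$.

**Lemma 3.2.** *Let $C\ge1$ and let $K\subset(0,\infty)^5$ be compact. There is $\bar\varepsilon>0$, depending only on $a,b,M,\theta,C,K$, with the following property. A run with $\varepsilon\le\bar\varepsilon$ and $\mu^0\in K$ jams, and all its iterations $k\geq 1$ are regular, provided that*

$$\mu_3^{k+1}+\mu_4^{k+1}\le Ce^{-4bk}(\mu_3^1+\mu_4^1)\tag{3.4}$$

*holds whenever iterations $1,\dots,k$ are regular.*

**Proof.** Put $r^k=(\mu_3^k+\mu_4^k)/\min\{\mu_1^k,\mu_2^k,\mu_5^k\}$. For $k\ge1$, (3.2) gives

$$|\ln(\mu_1^k/\mu_2^k)|\le2Mr^k,\qquad0\le\ln(\varepsilon/\mu_5^k)\le Lr^k.$$

In iteration $k$, these two logarithms change by $(c_1^k+c_2^k)(u^k-\hat u^k)$ and $c_5^kv^k$, respectively. Therefore

$$|u^k-\hat u^k|\le\frac Ma(r^k+r^{k+1}),\qquad|v^k|\le\frac La(r^k+r^{k+1}).\tag{3.5}$$

Lemma 3.1 gives $r^{k+1}\le e^{2bG}r^k$. Thus there is $\delta>0$, depending only on $a,b,M,\theta$, such that iteration $k$ is regular whenever $r^k\le\delta$.

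In a regular iteration, $g_1^k,g_2^k,g_5^k\ge-3$. If iterations $1,\dots,k$ are regular, (3.4) therefore yields $r^{k+1}\le Ce^{-bk}r^1$. Suppose that $r^1\le\delta/C$. By induction, every iteration is regular and $r^k\to0$. By (3.5), $\limsup|u^k|\le(b-a)/(b+a)<1$, so $\mu_1^k$ and $\mu_2^k$ tend to zero geometrically. Together with (3.4) and (3.2), this shows that the run jams.

It remains to prove that $r^1\to0$ as $\varepsilon\to0$, uniformly in $\mu^0\in K$ and $c^0\in[a,b]^5$. Since $\mu_5^1\le\varepsilon$, we have $v^0\to\infty$. Since $|\mu_1^1-\mu_2^1|\le2M\varepsilon/L$, formula (1.2) shows that $u^0$ stays bounded. Hence $\mu_1^1$ and $\mu_2^1$ stay bounded away from zero. From $w^0\ge u^0$ we get $\mu_4^1=O(e^{-aLv^0})$. The same bound holds for $\mu_3^1$, because either $w^0=u^0$ or $\mu_3^1=2\mu_4^1$. Finally, $\mu_5^1\ge\mu_5^0e^{-bv^0}$ and $aL=2b$. Thus $r^1=O(e^{-bv^0})\to0$. $\square$

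### 3.2. Periodic parameters

**Proposition 3.1.** *Let $\{(\alpha^k,\beta^k)\}$ be a periodic sequence in $[a,b]^2$ whose ratio $\alpha^k/\beta^k$ is not constant. Set*

$$c_1^k=c_4^k=c_5^k=\alpha^k,\qquad c_2^k=c_3^k=\beta^k.$$

*For every compact $K\subset(0,\infty)^5$, there are $M,\theta,\varepsilon$ such that the method jams on (3.1), with $X=\{w=u\}$, from every $\mu^0\in K$.*

**Proof.** Write $\langle\cdot\rangle$ for the mean over a period, and let $\theta=\langle\alpha-\beta\rangle/\langle\alpha+\beta\rangle$. Then $\langle(\alpha+\beta)(\hat u-\theta)\rangle=0$, and consequently

$$\langle(\alpha-\beta)(\hat u-\theta)\rangle=\langle(\alpha+\beta)(\hat u-\theta)^2\rangle=:2\gamma>0.$$

It follows that $\langle\alpha(\hat u-\theta)\rangle=\gamma$ and $\langle\beta(\hat u-\theta)\rangle=-\gamma$.

In a regular iteration,

$$g_3^k\le4+M(\hat u^k-\theta),\qquad g_4^k\le4-2M(\hat u^k-\theta).$$

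Take $M=\max\{1,8b/\gamma\}$. If iterations $1,\dots,k$ are regular, then $\sum_{l=1}^k\beta^lg_3^l$ and $\sum_{l=1}^k\alpha^lg_4^l$ are both at most $-4bk+\ln C$, where $C$ depends only on the periodic sequence. This gives (3.4), and Lemma 3.2 applies. $\square$

Such a schedule can arise from a plausible adaptive rule. Split the constraints into the groups $\{1,4,5\}$ and $\{2,3\}$. Give the parameter $b$ to the group containing the largest constraint value of the previous iteration, and $a$ to the other group. For the two schedules alternating between $(b,a)$ and $(a,b)$, the proof gives $\theta=0$ and $M|\hat u^k|\ge8$. In a regular iteration, the largest constraint value is then $g_3^k$ if $\alpha^k=b$, and $g_4^k$ if $\alpha^k=a$. So the rule reproduces the alternation from iteration 1 onward. Since Lemma 3.2 allows any $c^0\in[a,b]^5$, the rule jams for small $\varepsilon$.

### 3.3. Independent random parameters

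Proposition 3.1 relies on different constraints sharing a sequence. We now show that no coordination is needed, either between constraints or over time.

**Proposition 3.2.** *Let the $c_j^k$ be independent random variables with a common distribution on $[a,b]$ that is not a point mass. For every $p<1$ and every compact $K\subset(0,\infty)^5$, there are deterministic $M,\theta,\varepsilon$ such that, with probability at least $p$, the method jams on (3.1), with $X=\{w\ge u\}$, from every $\mu^0\in K$.*

**Proof.** We first study a reflected random walk and then compare the method with it.

The variable $\hat u^k$ is symmetric and not almost surely zero. Choose $\bar\theta\in(0,1)$ with $\Pr(\hat u^k>\bar\theta)>0$. Put $Y^k=\hat u^k-\bar\theta$ and $\sigma^k=c_3^k+2c_4^k$, and define

$$\zeta^1=0,\qquad\hat t^k=\max\{Y^k,-\zeta^k/\sigma^k\},\qquad\zeta^{k+1}=\zeta^k+\sigma^k\hat t^k.$$

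Thus $\zeta^{k+1}=\max\{0,\zeta^k+\sigma^kY^k\}$ and $|\hat t^k|\le2$. The variables $\sigma^kY^k$ are independent, identically distributed, bounded and of negative mean. Such a walk returns to zero in finite expected time and has a stationary law. Moreover, time averages of bounded functions of $(\zeta^k,c^k)$ converge almost surely to their stationary expectations [1, Chapters III and VI]. Below, $\mathrm E$ denotes the stationary expectation, under which $\zeta$ is independent of the current parameters.

The sum $\sum_{l=1}^k\sigma^l\hat t^l=\zeta^{k+1}$ vanishes infinitely often, so $\mathrm E[\sigma\hat t]=0$. Now use $3c_3=\sigma+2(c_3-c_4)$, and interchange $c_3$ and $c_4$ on the event $c_3<c_4$. With $\sigma'=c_4+2c_3$, we obtain

$$\mathrm E[c_3\hat t]=\tfrac23\,\mathrm E\Big[(c_3-c_4)^+\big(\max\{Y,-\zeta/\sigma\}-\max\{Y,-\zeta/\sigma'\}\big)\Big].$$

When $c_3>c_4$ we have $\sigma<\sigma'$, so the integrand is nonpositive. It is strictly negative on the event

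$$\mathcal E=\{c_3>c_4,\ \ \zeta>0,\ \ \zeta+\sigma Y\le0\}.$$

This event has positive probability. Indeed, $\Pr(\zeta>0)\ge\Pr(Y>0)>0$. Independently of the past, a step has $c_3>c_4$ and $\hat u\le0$ with a fixed positive probability. Each such step lowers $\zeta$ by at least $3a\bar\theta$ or sends it to zero. Hence the stationary process realizes $\mathcal E$ at some time with positive probability, and stationarity gives $\Pr(\mathcal E)>0$. We conclude that, for some $\gamma>0$,

$$\frac1k\sum_{l=1}^kc_3^l\hat t^l\to-\gamma\qquad\text{almost surely}.\tag{3.6}$$

Choose $M=\max\{3,14b/\gamma\}$ and $\theta=\bar\theta-3/M$. For a run of the method and $k\ge1$, put

$$\xi^k=\frac1M\ln\frac{\mu_3^k}{2\mu_4^k},\qquad\rho^k=\frac{(c_3^k-c_4^k)(1-Lv^k)}{M\sigma^k},\qquad t^k=w^k-\theta+\rho^k.$$

By (1.2), $\xi^{k+1}=\xi^k+\sigma^kt^k$. By (3.2) and (3.3), every $\xi^k$ is nonnegative, and either $w^k=u^k$ or $\xi^{k+1}=0$. Therefore

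$$t^k=\max\{u^k-\theta+\rho^k,\ -\xi^k/\sigma^k\}.$$

In a regular iteration, $|\rho^k|\le3/(2M)$, so the first entry of this maximum lies in $[Y^k,Y^k+6/M]$. As long as the iterations are regular, induction gives $\xi^k\ge\zeta^k$. It follows that $t^k\le\hat t^k+6/M$, and so

$$g_3^k=1-Lv^k+M(t^k-\rho^k)\le9+M\hat t^k.$$

Since $\mu_4^{k+1}\le\mu_3^{k+1}/2$, inequality (3.4) holds with the random constant

$$\hat C=\tfrac32\exp\sup_{k\ge0}\Big\{13bk+M\sum_{l=1}^kc_3^l\hat t^l\Big\}.$$

By (3.6), $\hat C$ is almost surely finite, and it depends on neither $\varepsilon$ nor $\mu^0$. Choose $C\geq 1$ with $\Pr(\hat C\le C)\ge p$ and apply Lemma 3.2. $\square$

## 4. Conditions for convergence to optimality

### 4.1. Ratios that tend to one

Section 3 excludes every fixed tolerance in (1.3). A vanishing tolerance is enough for optimality, however slowly it vanishes.

**Proposition 4.1.** *Suppose that $c_i^k/c_j^k\to1$ for all $i,j$, and let $\omega^k=\min_jc_j^k$.*

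(a) *We have $d^\infty=f^*$. The averages (1.4) are bounded, and their cluster points solve* (P).

(b) *If also $\sum_k|c_1^{k+1}/c_j^{k+1}-c_1^k/c_j^k|<\infty$ for all $j$, then $\{\mu^k\}$ converges to a dual solution.*

**Proof.** (a) Let $T^k=\sum_{l\le k}\omega^l$, and choose $\eta_k\to0$ with $c_j^k\le(1+\eta_k)\omega^k$ for all $j$. Put $V_j^k=\sum_{l\le k}\big|(\mu_j^{l+1})^{1/2}-(\mu_j^l)^{1/2}\big|$. By Lemma 2.1(a) and the Cauchy–Schwarz inequality, for $k\ge N\ge1$,

$$V_j^k\le V_j^{N-1}+\Big((d^\infty-d(\mu^N))\sum_{l\le k}c_j^l\Big)^{1/2}.$$

As $N$ is arbitrary, $V_j^k=o(\sqrt{T^k})$. Hence

$$\sum_{l\le k}|\mu_j^{l+1}-\mu_j^l|\le2\big((\mu_j^0)^{1/2}+V_j^k\big)V_j^k=o(T^k).$$

In particular, $\sum_{l\le k}c_j^lg_j^l=\ln(\mu_j^{k+1}/\mu_j^0)\le o(T^k)$. Also, $t\ln(t/s)\ge t-s$ gives $\omega^l\mu_j^{l+1}g_j^l\ge-|\mu_j^{l+1}-\mu_j^l|$. Using (2.1), and writing $E^k=\sum_{l\le k}\eta_l\omega^l\|g^l\|_1$, we obtain

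$$\sum_{l\le k}\omega^lf(x^l)\le d^\infty T^k+o(T^k),\qquad\sum_{l\le k}\omega^lg_j^l\le E^k+o(T^k).\tag{4.1}$$

We next show that $E^k=o(T^k)$. Choose a finite set $I$ of positive indices such that every $g^l$ with $l\ge1$ has the sign pattern of some $g^i$, $i\in I$. This is also the sign pattern of $\mu^{i+1}-\mu^i$. Thus there is $\rho>0$ such that, for each such pair $l,i$,

$$\rho\|g^l\|_1\le(\mu^{i+1}-\mu^i)^{\mathrm T}g^l\le f(x^l)+(\mu^{i+1})^{\mathrm T}g^l-d(\mu^1).$$

The second inequality holds because $f(x^l)+(\mu^i)^{\mathrm T}g^l\ge d(\mu^i)\ge d(\mu^1)$. For the same reason, the right-hand side is nonnegative for every $i\in I$, so we may replace it by its sum over $I$.

Multiply by $\omega^l$, sum over $l$, and use (4.1). For $W^k=\sum_{l\le k}\omega^l\|g^l\|_1$, this gives $W^k=O(T^k+E^k)$. Since $\eta_l\to0$, we have $E^k\le\delta W^k+O(1)$ for each $\delta>0$. It follows that $W^k=O(T^k)$, and then that $E^k=o(T^k)$.

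We finish as in [16]. By (4.1) and convexity, $\limsup f(y^k)\le d^\infty\le f^*$ and $\limsup g_j(y^k)\le0$. The closed convex function $\max\{f-f^*,g_1,\dots,g_m\}$ has a nonempty bounded level set, so all its level sets are bounded. Thus $\{y^k\}$ is bounded. Each cluster point is feasible and has cost at most $d^\infty$, which proves (a).

(b) For a dual solution $\mu^*$, let $D^k=\sum_j(c_1^k/c_j^k)\,q(\mu_j^*,\mu_j^k)$. Lemma 2.1(b) gives $D^{k+1}\le(1+\delta_k)D^k$ with $\delta_k\ge0$ summable, so $D^k$ converges. Hence $\{\mu^k\}$ is bounded. By (a) and upper semicontinuity, its cluster points are dual solutions. Taking one of them as $\mu^*$ gives $D^k\to0$, and so $\mu^k\to\mu^*$. $\square$

### 4.2. An exact condition

Fix $p$ sequences $\omega_i=\{\omega_i^k\}_{k\ge0}$, each bounded below by $\bar\omega$. Each constraint will use one of them as its penalty parameters. Let $T_i^n=\sum_{k\le n}\omega_i^k$, and let

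$$\pi_i^n=(\omega_i^0,\dots,\omega_i^n,0,0,\dots)/T_i^n\in\ell^1$$

be the weights that (1.4) would use for $\omega_i$. We call the sequences *compatible* if, for every $N$ and every $\delta>0$, there are

$$w_i\in\operatorname{conv}\{\pi_i^n\mid n\ge N\}\quad(i=1,\dots,p)\qquad\text{with}\qquad\sum_i\|w_i-w_1\|_1\le\delta.$$

In words, further averaging can make the $p$ averaging schemes nearly agree.

**Proposition 4.2.** (a) *Suppose the sequences are compatible. If* (P) *has a Slater point and each $g_j$ is bounded on $\operatorname{dom}f$, then $d^\infty=f^*$ for every $\mu^0>0$ and every assignment of sequences to constraints.*

(b) *Suppose they are not compatible. Then $d^\infty<f^*$ for some $\mu^0>0$ and some problem of the form (2.2) with $2p$ constraints, two for each sequence.*

**Proof.** (a) The Slater point makes the upper level sets of $d$ bounded, so $\{\mu^k\}$ is bounded. Hence the sequences $h_j=\{h_j^k\}$ of Lemma 2.1(b) satisfy $|h_j^k|\le B$ for some $B$. If constraint $j$ uses $\omega_i$, that lemma gives $\langle\pi_i^n,h_j\rangle\le q(\mu_j^*,\mu_j^0)/T_i^n$. With $w_1,\dots,w_p$ as in the definition, we get

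$$f^*-d^\infty\le\sum_j\langle w_1,h_j\rangle\le\frac{\sum_jq(\mu_j^*,\mu_j^0)}{(N+1)\bar\omega}+mB\delta.$$

Let $N\to\infty$ and $\delta\to0$.

(b) Take $N$ and $\delta$ for which the definition fails. The tuples $(w_i-w_1)_{i\ge2}$ form a convex subset of $(\ell^1)^{p-1}$ that misses the ball of radius $\delta$. By the Hahn–Banach theorem, there are bounded sequences $z_2,\dots,z_p$ with $\sum_{i\ge2}\langle w_i-w_1,z_i\rangle\le-\delta$ on this set.

Put $z_1=-\sum_{i\ge2}z_i$ and $\beta_i=\sup_{n\ge N}\langle\pi_i^n,z_i\rangle$. Then $\sum_i\beta_i\le-\delta$. Replacing each $z_i$ by $\Lambda(z_i-\beta_i)-3$, with a suitable $\Lambda>0$, we obtain bounded sequences such that

$$\sum_iz_i^k=1\quad\forall k,\qquad\sum_{k\le n}\omega_i^kz_i^k\le-3T_i^n\quad\forall n\ge N.\tag{4.2}$$

Write $\mu=(\nu_1,\dots,\nu_p,\lambda_1,\dots,\lambda_p)$, where $\nu_i$ and $\lambda_i$ use the sequence $\omega_i$. Let $b_k=1+1/(k+1)$, and prescribe

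$$g^k=(-b_k,\dots,-b_k,\ z_1^k,\dots,z_p^k),\qquad\nu_i^0=1,\qquad\lambda_i^0=\varepsilon.$$

Define $\mu^k$ by (1.2) and put $s_k=\sum_i\nu_i^{k+1}$. Then $s_{k+1}\le e^{-\bar\omega}s_k$ and $\nu_i^{k+1}\ge e^{-2T_i^k}$. By (4.2), there is $C$ independent of $\varepsilon$ with

$$\|\lambda^{k+1}\|_1\le C\varepsilon e^{-\bar\omega k}s_k\qquad\forall k.\tag{4.3}$$

Let $m_k=(s_k+s_{k+1})/2$ and $f^k=\sum_{l\ge k}(b_l-b_{l+1})m_l$, and take $S=\{(f^k,g^k)\mid k\ge0\}$. The difference

$$(f^{l+1}-b_{l+1}s_k)-(f^l-b_ls_k)=(b_l-b_{l+1})(s_k-m_l)$$

is positive for $l\ge k$ and negative for $l<k$. So $l=k$ minimizes $f^l-b_ls_k$, with a margin of at least

$$\frac{(1-e^{-\bar\omega})\,s_k}{2(k+2)^2}$$

over every other $l$. For small $\varepsilon$, (4.3) shows that this margin exceeds $|\sum_i(z_i^l-z_i^k)\lambda_i^{k+1}|$ for all $k$ and $l$. Hence Lemma 2.2 applies.

Since $\mu^k\to0$ and $f^k\to0$, we have $d^\infty=0$. But at $\nu=0$, $\lambda=(t,\dots,t)$, the dual value is $\min\{t,R-pt\}$, which is positive for small $t>0$. $\square$

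### 4.3. The critical rate of decrease

**Proposition 4.3.** (a) *If $(k+1)c_j^k$ is nondecreasing in $k$ for every $j$, then $d^\infty=f^*$.*

(b) *For all $\gamma>1$ and $\kappa>1$, there is a run on a problem with four constraints such that $c_j^k\in[1/\kappa,1]$, each $(k+1)^\gamma c_j^k$ is nondecreasing, and $d^\infty<f^*$.*

**Proof.** (a) Let $D^k=\sum_jq(\mu_j^*,\mu_j^k)/((k+1)c_j^k)$. Lemma 2.1(b) gives $(f^*-d^\infty)/(k+1)\le D^k-D^{k+1}$. Sum over $k$.

(b) Index the iterations by $t=k+1$ and put $\rho=\kappa^{1/\gamma}$. Let $\omega_1\equiv1$, and let $\omega_2(t)=(\rho^n/t)^\gamma$ for $\rho^n\le t<\rho^{n+1}$. Both sequences have the required properties. By Proposition 4.2(b), it suffices to show that they are not compatible.

Since $\gamma>1$, we can choose $\delta>0$ so small that $1+\delta<\rho(1-\delta)$ and $\rho A<B$, where

$$A=(\rho(1-\delta))^{-\gamma},\qquad B=(1+\delta)^{-\gamma}.$$

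For each $n\ge1$, let $z=1$ on the last $\lfloor\delta\rho^n\rfloor$ integers strictly below $\rho^n$, and $z=-1$ on the next $\lfloor\delta\rho^n\rfloor$ integers. Let $z=0$ elsewhere. All partial sums of $z$ are nonnegative, so $\langle\pi_1^k,z\rangle\ge0$.

We have $\omega_2\le A$ where $z=1$, and $\omega_2\ge B$ where $z=-1$. For $(1-\delta)\rho^n\le t<(1-\delta)\rho^{n+1}$, the partial sum of $\omega_2z$ up to $t$ is therefore at most

$$\delta A\sum_{i=1}^n\rho^i-B\sum_{i=1}^{n-1}(\delta\rho^i-1)=-\delta(B-\rho A)\sum_{i=1}^{n-1}\rho^i+O(n).$$

The partial sum of $\omega_2$ is at most $\rho^{n+1}$. Hence $\limsup_k\langle\pi_2^k,z\rangle<0$, which excludes compatibility. $\square$

## 5. Nonconvergence of the multipliers

If all parameters tend to one and have summable changes, Proposition 4.1(b) shows that the multipliers converge. We now prove that no nonsummable bound on the changes suffices.

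A *chain* is a bounded curve $\Gamma:[0,\infty)\to(0,\infty)^m$, together with weights $\beta^n\in(0,\infty)^m$ and directions $v^n\in\mathbb R^m$, such that

$$\Gamma_j(n+t)=\Gamma_j(n)\exp(t\beta_j^nv_j^n),\qquad0\le t\le1,\quad n=0,1,\dots.$$

We call the restriction of $\Gamma$ to $[n,n+1]$ its $n$th *arc*, and we define

$$\phi_n(z)=(v^n)^{\mathrm T}(z-\Gamma(n+1)),\qquad e_n=\sup_{t\ge n+1}\{-\phi_n(\Gamma(t))\}\ge0.$$

The *defect* $e_n$ measures how far the rest of the curve leaves the half-space $\{\phi_n\ge0\}$. The following lemma is proved in the Appendix.

**Lemma 5.1.** *There is a chain in $(0,\infty)^5$ whose weights lie in $[1/2,2]$ and tend to one, whose defects satisfy $\sum_n\sqrt{e_n}<\infty$, and for which $\Gamma_5(n)$ takes each of the values $1$ and $2$ infinitely often.*

**Proposition 5.1.** *Let $\eta_k\ge0$ and $\sum_k\eta_k=\infty$. There are a problem of the form (2.2) with six constraints, a vector $\mu^0>0$, and two schedules of penalty parameters, one of each kind below, under which $\{\mu^k\}$ does not converge:*

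(a) *$c_j^k\in[1/2,2]$, $c_j^k\to1$ and $|c_j^{k+1}-c_j^k|\le\eta_k$ for all $j,k$;*

(b) *each $c_j^k$ increases to $\infty$, and $c_i^k/c_j^k\to1$ for all $i,j$.*

**Proof.** We first remove the defects of the chain in Lemma 5.1. Choose summable numbers $\tau_n>\sqrt{e_n}$, and add a sixth coordinate $z_6$, with weight one and initial value one. Replace arc $n$ by two arcs. On the first, the old coordinates move as before while $\ln z_6$ increases by $\tau_n$. On the second, called a *pause*, all weights are one and only $\ln z_6$ moves, again by $\tau_n$.

The new curve is bounded. Along it, the function $\phi$ of the first arc is at least $\tau_n^2s$ after a time $s$ in the pause, and at least $\tau_n^2-e_n>0$ thereafter. The function $\phi$ of the pause is at least $\tau_n\tau_{n+1}\min\{1,s\}$ at time $s$ after the pause ends. Renumber the arcs and keep the notation $\Gamma,\beta^n,v^n,\phi_n$. Then there are $\sigma_n>0$ such that

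$$\phi_n(\Gamma(t))\ge\sigma_n\min\{1,t-n-1\}\qquad\forall t\ge n+1.\tag{5.1}$$

On $[n,n+1]$, the derivative of $\phi_n\circ\Gamma$ is $\sum_j\beta_j^n\Gamma_j(t)(v_j^n)^2>0$. We decrease $\sigma_n$ so that it is also a lower bound for this derivative.

We next construct the dual function. Choose $K_n\ge\max\{\sigma_n,\|v^n\|_1\}$ such that

$$|\phi_n(\Gamma(t))-\phi_n(\Gamma(t'))|\le K_n\min\{1,|t-t'|\}\qquad\forall t,t'\in[0,n+1].$$

Choose positive integers $N_n$ successively, so large that $N_{n+1}>4N_n$ and $K_{n+1}/N_{n+1}\le\sigma_n/(2N_n)$. Then

$$\sum_{l>n}K_l/N_l\le\sigma_n/N_n.\tag{5.2}$$

Divide the iteration indices into consecutive blocks of lengths $N_0,N_1,\dots$. When arc $n$ is a pause, we take $N_n$ so large that, in addition, the sum of $\eta_k$ over block $n$ is at least $2$.

Let $\ell_n$ be $\phi_n/N_n$ plus a constant, with the constants chosen so that $\ell_{n+1}$ and $\ell_n$ agree at $\Gamma(n+1)$. Define $\Phi(t)=\ell_n(\Gamma(t))$ for $t\in[n,n+1]$. The function $\Phi$ is continuous and increasing, and it is bounded by (5.2). For $t\ge n+1$, (5.1) and (5.2) give

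$$\ell_n(\Gamma(t))-\Phi(n+1)\ge\frac{\sigma_n}{N_n}\min\{1,t-n-1\}\ge\Phi(t)-\Phi(n+1).$$

For $t<n$, we have

$$\Phi(n)-\ell_n(\Gamma(t))\le\frac{K_n}{N_n}\min\{1,n-t\}\le\frac{\sigma_{n-1}}{N_{n-1}}\min\{1,n-t\}\le\Phi(n)-\Phi(t).$$

Thus $\ell_n(\Gamma(t))\ge\Phi(t)$ for all $n$ and $t$, with equality on arc $n$.

Let $S$ be the set of coefficient vectors of the affine functions $\ell_n$. It is bounded, because $v^n/N_n$, $\Gamma$ and $\Phi$ are bounded. We have shown that $d_S=\ell_n$ on arc $n$. Lemma 2.2 therefore applies, with a common $R$, to each of the following traversals.

For (a), traverse arc $n$ in $N_n$ iterations, with $g^k=v^n/N_n$ and $c^k=\beta^n$. During a pause, the first five components of $g^k$ vanish, so their parameters can be altered without affecting the iterates. We use the pause to move each of them monotonically from its value on the preceding arc to its value on the following arc, in steps of at most $\eta_k$. The choice of $N_n$ leaves enough room.

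For (b), traverse arc $n$ in one iteration, with constraint values $v^n/N_n$ and parameters $N_n\beta^n$. These increase because $N_{n+1}>4N_n$.

In both cases, $\mu_5^k$ takes each of the values $1$ and $2$ infinitely often. $\square$

## Appendix. Proof of Lemma 5.1

Write points as $(p_1,p_2,r_1,r_2,s)$. On each arc the weights have the form $(1,\beta,1,\beta,1)$, with $\beta=1$ unless stated otherwise. An arc is determined by its endpoints and $\beta$.

The chain is built in stages $i=1,2,\dots$. Stage $i$ leads from $(H,H,A,A,s)$ to $(H',H',A',A',3-s)$, where $s\in\{1,2\}$. The first stage starts at $(\frac14,\frac14,1,1,1)$. In stage $i$, put

$$\varepsilon=1/i,\qquad\kappa=1+\varepsilon,\qquad\tau=\varepsilon/120,\qquad\lambda=6A\tau^2.$$

Choose an even integer $J\ge1/\lambda$, and define levels backwards by

$$h_J=H,\qquad h_{j-1}=\tfrac12h_j\exp(-4\lambda/h_j),\quad j=J,\dots,1.$$

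Set $A'=\tau A$ and $H'=\min\{h_0,\,4^{-i-1}/(i+1)^2\}$. Thus $H\le4^{-i}\varepsilon^2$ and $A\le120^{1-i}$ in stage $i$. Each stage has three phases.

*Phase 1.* Only $p$ moves, from $(H,H)$ to $(h_0,h_0)$, in cycles of two arcs. In a cycle of amplitude $\rho\in(0,1]$, the first arc has $\beta=\kappa$ and direction $(\rho,-\rho)$. The second has $\beta=1$ and direction $(1+\varepsilon/2)(-\rho,\rho)$. The cycle takes $(h,h)$ to $e^{-\varepsilon\rho/2}(h,h)$ and stays in $[0,3h]^2$. We use $\rho=1$ except in the last cycle, which is adjusted to end at $(h_0,h_0)$.

*Phase 2.* For $j=1,\dots,J$ we make a *swing* followed by a *doubling*. In swing $j$:

- $p$ moves from $(h_{j-1},h_{j-1})$ to $(h_j/2,h_j/2)$;
- for odd $j$, $\beta=1/\kappa$ and $r$ moves from $(A,A)$ to $(Ae^\tau,Ae^{-\tau})$, while for even $j$, $\beta=\kappa$ and $r$ moves back;
- $\ln s$ moves by $(\ln2)/J$ towards its final value for the stage.

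In the doubling, only $p$ moves, to $(h_j,h_j)$.

*Phase 3.* One arc takes $r$ from $(A,A)$ to $(A',A')$. A second arc takes $p$ from $(H,H)$ to $(H',H')$.

The curve is bounded, its weights lie in $[1/2,2]$ and tend to one, and $s$ alternates as required. Note that $p_1=p_2$ throughout Phases 2 and 3. Also, all points of later stages satisfy

$$p\in[0,3H']^2,\qquad r\in[0,2A']^2.\tag{A.1}$$

It remains to estimate the defects.

Consider a cycle of Phase 1 that starts at $(h,h)$. From then on, $|p_1-p_2|\le3h$ along the whole curve. Both directions of the cycle are multiples of $(1,-1)$ by factors of modulus at most $3/2$, so both defects are at most $9h$. The starting levels are $He^{-\varepsilon l/2}$, $l=0,1,\dots$. Hence the square roots of the defects in Phase 1 sum to $O(\sqrt H/\varepsilon)$.

The $j$th doubling has defect at most $2h_j\le2^{1+j-J}H$. The square roots of these defects sum to $O(\sqrt H)$.

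By (A.1), the two arcs of Phase 3 have defects at most $2A'\ln(A/A')\le A$ and $4H'\ln(H/H')\le2H$.

Finally, we show that every swing has defect zero. Split the function $\phi$ of swing $j$ as $\phi_p+\phi_r+\phi_s$, according to the coordinates. Since $s$ stays in $[1,2]$, we always have $\phi_s\ge-(\ln2)/J\ge-\lambda$.

The $p$-part of the direction is $(4\lambda/h_j)(1,1/\beta)$. Therefore

$$\phi_p\ge-6\lambda\ \text{ for all }p\ge0,\qquad\phi_p\ge3\lambda\ \text{ if }p_1,p_2\ge h_j.$$

The $r$-part of the direction is $(\tau,-\kappa\tau)$ or $(-\tau,\tau/\kappa)$. In both cases its $\ell^1$ norm is at most $3\tau$, and the sum of its components is at most $-\tau\varepsilon/2$. The curve $\{(Ae^t,Ae^{-t})\mid0\le t\le\tau\}$ has diameter at most $2A\tau$ in the maximum norm, so $\phi_r\ge-\lambda$ on it. Consequently,

$$\phi_r(t,t)\ge-\lambda+(A-t)\tau\varepsilon/2\qquad\text{for }0\le t\le A.$$

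Since $A\tau\varepsilon/2=10\lambda$, we get $\phi_r(0,0)\ge9\lambda$. Hence $\phi_r\ge9\lambda-6\tau A'=8\lambda$ on $[0,2A']^2$.

The part of the curve after swing $j$ now splits into three pieces.

- During the $j$th doubling, $\phi_r=\phi_s=0$ and $\phi_p\ge0$.
- From then until the end of the first arc of Phase 3, $p_1,p_2\ge h_j$ and $\phi_r\ge-\lambda$. Thus $\phi\ge3\lambda-\lambda-\lambda>0$.
- Afterwards $r\in[0,2A']^2$, so $\phi\ge-6\lambda+8\lambda-\lambda>0$.

So the swing has defect zero. The square roots of all defects in stage $i$ therefore sum to $O(\sqrt H/\varepsilon+\sqrt A)=O(2^{-i})$, with absolute constants. This proves the lemma. $\square$
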